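# Sharp regret bounds for budget allocation minimizing the sample set quantile

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A budget of $N$ evaluations is spent sequentially on $K$ groups of solutions, in order to minimize the expected $\alpha$-quantile of all the sampled values. Lin, Matta and Du (2021) proved that, for normal groups with distinct quantiles, their algorithm gives the best group a budget share tending to one. This article determines the best possible regret in the expected quantile itself, against an adaptive oracle that knows the distributions. Suppose that the groups have positive continuous densities and a finite moment of some positive order, and that the best group is unique. Then a rank-based algorithm has regret $(\Gamma+o(1))\log N/N$ with an explicit $\Gamma$, and no consistent policy has a smaller constant. The optimal constant of the normal model is also found and attained. The rank-based algorithm has a finite-budget guarantee for arbitrary distributions. On the probability scale, this guarantee has the minimax order over continuous distributions when $K,\lceil\alpha N\rceil\le N/2$. Uniqueness cannot be dropped from the logarithmic rate: two normal groups with equal quantiles and unequal variances force regret of order $N^{-1/2}$ along a subsequence, at almost every common location.

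**KEYWORDS** Budget allocation; quantile minimization; order statistics; regret

## 1. Introduction

A black-box optimizer benefits from an initial design that already contains several good solutions. When the feasible solutions have been clustered, building such a design is a sequential allocation problem. Each evaluation gives information on a group, but it also occupies a place in the design.

Lin *et al.* (2021) formulated the problem as the minimization of the expected $\alpha$-quantile of the sampled values. Their Theorem 1 solves a deterministic approximation of it for known distributions. Their main result, Theorem 2, treats unknown normal distributions with pairwise distinct $\alpha$-quantiles and $\alpha<1/2$. It states that the budget share of the best group tends to one. It gives neither a rate nor a bound on the expected quantile.

In the multi-armed bandit problem, the optimal logarithmic number of samples from an inferior arm goes back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). For arms compared by a quantile, Szörényi *et al.* (2015) and Du and Xu (2026) obtain logarithmic regret, and Howard and Ramdas (2022) study identification of the best arm. Optimal constants are known for conditional value-at-risk (Baudry *et al.*, 2021) and for more general risk functionals (Chang, 2026). These regrets add up a fixed charge for each inferior sample. The quantile of the pooled sample is not such a sum.

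The closest work is Cassel *et al.* (2018), who study functionals of the empirical distribution, including the quantile, against an adaptive oracle. Their general bounds are $O(\log N/\sqrt N)$ under regularity conditions, and $O(\log N/N)$ under further smoothness and gap conditions. Their conference version conjectures that the quantile is not smooth but satisfies similar bounds. We are not aware of a sharp constant for this objective. The best single sample is the subject of extreme bandits (Streeter and Smith, 2006; Nishihara *et al.*, 2016).

This article makes three contributions.

1. For positive continuous densities with some finite moment and a unique best group, the optimal regret of consistent policies is found with its exact constant. The same is done for the normal model (Theorem 2). Under these assumptions, the exact problem of Lin *et al.* with known distributions is also solved for all large $N$ (Theorem 1).
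2. With $r=\lceil\alpha N\rceil$ and $K,r\le N/2$, the minimax loss over continuous distributions has order $(\sqrt{Kr}+K)/N$ on the probability scale. The rank-based algorithm of Theorem 2 attains this order. The exact minimax tail exponent is also found (Theorem 3).
3. Without uniqueness, the regret is still $O(N^{-1/2})$ under the density and moment assumptions. This order cannot be improved, even for two normal groups that are known to tie (Theorem 4).

The confidence bounds used below follow the Kullback–Leibler approach of Cappé *et al.* (2013) and Cowan *et al.* (2018), and the resulting sample counts have the Burnetas–Katehakis form. There are two main new steps. One converts these counts into the expected sample quantile, without loss in the constant and for every policy. The other uses a linear boundary, as in Wald (1947), to control the pooled quantile at all thresholds simultaneously. For the mean objective, Ménard and Garivier (2017) combine asymptotic and minimax optimality in one algorithm.

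Section 2 defines the problem and Section 3 gives the algorithm and the theorems. Section 4 comments on their use, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Notation and problem description

There are $K\ge2$ groups and a budget $N>K$. Group $k$ yields independent values $y_{k,1},y_{k,2},\dots$ with cumulative distribution function (cdf) $F_k$, and different groups are independent. We call $(F_1,\dots,F_K)$ an *instance*.

At stage $s$, a *policy* selects a group $A_s$, using past observations and possibly independent randomization. It then observes the next value $Y_s$ of that group. For $\alpha\in(0,1)$ and $r=\lceil\alpha N\rceil$, the sample set quantile $q=Y_{(r)}$ is the $r$th smallest of $Y_1,\dots,Y_N$.

**Assumption 1.** *Each $F_k$ has a positive continuous density $f_k$ on $\mathbb R$, and $\int|y|^\gamma\,dF_k(y)<\infty$ for some $\gamma>0$.*

Lin *et al.* do not state a moment condition, but a group that violates it has no integrable order statistic. The *regret* of a policy is

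$$R_N=E(q)-V_N,\qquad V_N=\inf_{\text{policies}}E(q).\tag{1}$$

The infimum includes adaptive policies that know the instance. The problem posed by Lin *et al.* is its restriction to allocations fixed in advance.

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $n_k$ | total budget given to group $k$ |
| $\tau_k,\ \tau^*$ | $F_k^{-1}(\alpha)$ and $\min_k\tau_k$ |
| $b$ | a best group, that is, one with $\tau_b=\tau^*$ |
| $\Delta_k$ | $\alpha-F_k(\tau^*)$ |
| $F^*,\ F_*$ | $\max_kF_k$ and $\min_kF_k$ |
| $S_{k,n}(t)$ | number of $y_{k,1},\dots,y_{k,n}$ that are at most $t$ |
| $y_{k,n}^{(i)}$ | $i$th smallest of $y_{k,1},\dots,y_{k,n}$; $-\infty$ if $i\le0$, $+\infty$ if $i>n$ |
| $\mathrm{kl}(x,p)$ | $x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ |
| $z$ | $\Phi^{-1}(\alpha)$, the standard normal $\alpha$-quantile |

In asymptotic statements, $K$ and $\alpha$ are fixed. So is the instance, unless a supremum over instances is taken. Positive constants $c,C$ may change from line to line, but never depend on $N$ or on the policy. We write $E(X;\mathcal A)=E(X1_{\mathcal A})$.

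## 3. Budget allocation for the exact quantile objective

For continuous cdfs, $U_s=F_{A_s}(Y_s)$ is uniform given the past and $A_s$. Hence $U_1,\dots,U_N$ are independent uniform variables under every policy. Since $F_*(Y_s)\le U_s\le F^*(Y_s)$,

$$F_*(q)\le U_{(r)}\le F^*(q).\tag{2}$$

Under Assumption 1, this gives $q_-\le q\le q_+$, where $q_-=(F^*)^{-1}(U_{(r)})$ and $q_+=F_*^{-1}(U_{(r)})$. Let $Q=\max(|q_-|,|q_+|)$. Lemma 1 in Appendix A provides a constant $B$ such that, for large $N$ and every event $\mathcal A$,

$$E(Q;\mathcal A)\le B\,P(\mathcal A)+Ce^{-cN}.\tag{3}$$

The variables $Z_s=F_b^{-1}(U_s)$ form an independent sample from the best group, and $q_-\le Z_{(r)}\le q_+$. Proposition 1 compares an arbitrary policy with this sample. It shows that one evaluation in group $k$ costs about $\Delta_k/(Nf_b(\tau^*))$.

**Proposition 1.** *Suppose that Assumption 1 holds and the best group is unique. For every $\varepsilon\in(0,1)$ there are $\kappa,C>0$ such that, for all large $N$ and every policy,*

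$$Nf_b(\tau^*)E(q-Z_{(r)})\ge(1-\varepsilon)\sum_{k\ne b}\Delta_kE\min(n_k,\kappa N)-C,\tag{4}$$

$$Nf_b(\tau^*)E(q-Z_{(r)})\le(1+\varepsilon)\sum_{k\ne b}\Delta_kE(n_k)+C+CN\sum_{k\ne b}P(n_k>\kappa N).\tag{5}$$

The difficulty is that the counts $n_k$ depend on the sampled values. The proof in Appendix A places $q$ between two order statistics of $Z_1,\dots,Z_N$ with random ranks, and then controls all these ranks at once.

### 3.1. Optimal policy when the distributions are known

**Theorem 1.** *Suppose that Assumption 1 holds and the best group $b$ is unique. For all large $N$, giving the whole budget to $b$ has regret at most $Ce^{-cN}$, and it is the unique minimizer of $E(q)$ among fixed allocations.*

The first claim holds because $F^*=F_b$ near $\tau^*$. For the second, we show that a single evaluation elsewhere already costs at least $c/N$.

*Proof of Theorem 1.* Choose $t_-<\tau^*<t_+$ with $F_k(t_+)<F_b(t_-)$ for all $k\ne b$. Then $F^*=F_b$ on $[t_-,t_+]$. By Hoeffding's inequality, the event $\mathcal G=\{t_-<Z_{(r)},\ Z_{(r+1)}\le t_+\}$ fails with probability at most $Ce^{-cN}$.

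On $\mathcal G$ we have $q\ge q_-=Z_{(r)}$. Elsewhere $|q-Z_{(r)}|\le2Q$. By (3), every policy has $E(q)\ge E(Z_{(r)})-Ce^{-cN}$, which is the first claim.

Now take a fixed allocation that uses a group $k\ne b$. We may assume that $A_1=k$. The event $\mathcal A=\{F_k(t_+)<U_1\le F_b(t_-)\}$ has a probability $p>0$ that does not depend on $N$.

On $\mathcal A\cap\mathcal G$, let $t\in[t_-,Z_{(r+1)})$. Then $Y_s\le t$ implies $Z_s\le t$, while $Z_1\le t<Y_1$. So at most $r-1$ of the $Y_s$ are at most $t$, and therefore $q\ge Z_{(r+1)}$.

The spacing $U_{(r+1)}-U_{(r)}$ has the law of $U_{(1)}$, so it is below $p/(2N)$ with probability at most $p/2$. Since $f_b$ is bounded on $[t_-,t_+]$, we get $E(q-Z_{(r)})\ge c/N-Ce^{-cN}$. This is positive for large $N$. □

### 3.2. Allocation strategy when the distributions are unknown

The *nonparametric model* consists of all instances that satisfy Assumption 1. The *normal model* consists of those that satisfy the following assumption of Lin *et al.*

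**Assumption 2.** *Each $F_k$ is normal, with unknown mean $\mu_k$ and unknown variance $\sigma_k^2>0$.*

For $d\ge-z$, define

$$J(d)=\min_{u>0}\tfrac12\left\{(du+z)^2+u^2-1-2\log u\right\}.\tag{6}$$

The minimizer is the positive root of $(1+d^2)u^2+zdu=1$. We have $J\ge0$ and $J(-z)=0$, and $J'(d)=u(du+z)$ vanishes only at $d=-z$. Also, $u\to0$ as $d\to\infty$. Hence $J$ is an increasing continuous bijection from $[-z,\infty)$ onto $[0,\infty)$.

For $F_k(t)<\alpha$, put

$$D_k(t)=\begin{cases}\mathrm{kl}(F_k(t),\alpha)&\text{in the nonparametric model},\\ J\big((\mu_k-t)/\sigma_k\big)&\text{in the normal model},\end{cases}\tag{7}$$

and write $D_k=D_k(\tau^*)$.

Each model has a lower confidence bound $\ell_{k,n}(M)$ for $\tau_k$, which is nonincreasing in a parameter $M\ge1$.

- *Nonparametric version.* Set $\ell_{k,n}(M)=y_{k,n}^{(i)}$, where $i$ is the smallest nonnegative integer such that $i\ge\alpha n$ or $n\,\mathrm{kl}(i/n,\alpha)\le\log(Mn(n+1))$.
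- *Normal version.* Set $\ell_{k,n}(M)=-\infty$ for $n\le2$. For $n\ge3$, set
$$\ell_{k,n}(M)=\hat\mu-\hat\sigma\,J^{-1}\!\left(\frac{\log(Mn^2(n+1))}{n-2}\right),$$
where $\hat\mu$ and $\hat\sigma^2$ are the mean and the variance, with divisor $n$, of $y_{k,1},\dots,y_{k,n}$.

**Proposition 2.** *The following statements hold for the nonparametric version with arbitrary cdfs, and for the normal version under Assumption 2.*

*(i) If $F_k(t)\ge\alpha$, then $P(\ell_{k,n}(M)>t\text{ for some }n)\le1/M$.*

*(ii) If $F_k(t)<\alpha$ and $\varepsilon>0$, there is a random variable $T\ge0$, the same for all $M$, such that $P(T>x)\le Ce^{-cx}$ and*

$$\ell_{k,n}(M)>t\quad\text{whenever}\quad n\ge(1+\varepsilon)\frac{\log M}{D_k(t)}+T.$$

Algorithm 1 combines this bound with an order statistic whose rank grows linearly in $n$. The index of group $k$ after $n$ observations is

$$L_{k,n}=\max\left\{\ell_{k,n}(N),\ y_{k,n}^{(\lceil\beta n-h\rceil)}\right\},\qquad h=\sqrt{\frac rK},\quad\beta=\frac{r+Kh}{N-K}.\tag{8}$$

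The first term limits the sampling of inferior groups. The second ensures that $q$ never exceeds the largest index selected during the run.

> **Algorithm 1**
>
> Input $N$, $K$, $\alpha$ and the model. Set $n_k=0$ for all $k$.
>
> **for** $s=1$ to $N$ **do**
>
> &emsp;Select a group $k$ that minimizes $L_{k,n_k}$, breaking ties by the smallest label.
>
> &emsp;Evaluate one solution from it and increase $n_k$ by one.
>
> **end for**

The *horizon-free variant* uses the index $\ell_{k,n_k}(M_s)$ at stage $s$, where $M_s=s\log^2(s+2)$. Like the algorithm of Lin *et al.*, it can run indefinitely.

#### 3.2.1. Asymptotic optimality

Consider a sequence of policies, one for each $N$, that do not depend on the instance. It is *consistent* in a model if $R_N=O(N^{\varepsilon-1})$ for every $\varepsilon>0$, on every instance of that model with a unique best group.

**Theorem 2.** *Fix either model and an instance of it. Statements (i) and (ii) hold for the corresponding version of Algorithm 1 and for its horizon-free variant.*

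*(i) For each group with $\tau_k>\tau^*$,*

$$\limsup_{N\to\infty}\frac{E(n_k)}{\log N}\le\frac1{D_k},\qquad\limsup_{N\to\infty}\frac{n_k}{\log N}\le\frac1{D_k}\quad\text{almost surely},$$

*where runs with different $N$ use the same sequences $(y_{k,i})$.*

*(ii) If the best group $b$ is unique, then $E(n_k)/\log N\to1/D_k$ for $k\ne b$, and*

$$\lim_{N\to\infty}\frac{NR_N}{\log N}=\Gamma:=\frac1{f_b(\tau^*)}\sum_{k\ne b}\frac{\alpha-F_k(\tau^*)}{D_k}.\tag{9}$$

*(iii) If the best group is unique, every sequence of policies that is consistent in the model satisfies $\liminf E(n_k)/\log N\ge1/D_k$ for $k\ne b$, and $\liminf NR_N/\log N\ge\Gamma$.*

In the setting of Lin *et al.*, the conclusion $N-n_b=o(N)$ is thus replaced by $N-n_b=O(\log N)$ with the optimal constant. Part (i) needs neither normality, nor distinct quantiles, nor $\alpha<1/2$.

The proof in Appendix A bounds the counts from above by Proposition 2, and from below by a change of measure. Proposition 1 then transfers both bounds to the regret.

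#### 3.2.2. Robustness to arbitrary clustering

A poor clustering can produce irregular or nearly indistinguishable groups, for which a fixed-instance limit says little. We therefore also measure a design by $F^*(q)$. For continuous cdfs, this is the largest probability with which one new draw from any group beats $q$. By (2), even an oracle has $E(F^*(q))\ge r/(N+1)$. For general cdfs, the same probability is the left limit $F^*(q-)$.

**Theorem 3.** *(i) For arbitrary cdfs and every $N>K$, the nonparametric version of Algorithm 1 satisfies*

$$E\big(F^*(q-)\big)\le\frac{(\sqrt r+\sqrt K)^2}{N-K}+\frac1N.\tag{10}$$

*The normal version satisfies (10) under Assumption 2.*

*In (ii) and (iii), the infimum is over policies and the supremum is over instances with continuous cdfs.*

*(ii) There is an absolute constant $c_0>0$ such that, whenever $K,r\le N/2$,*

$$c_0\frac{\sqrt{Kr}+K}N\le\inf\sup\left\{E\big(F^*(q)\big)-\frac r{N+1}\right\}\le6\,\frac{\sqrt{Kr}+K}N.$$

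*The nonparametric version of Algorithm 1 achieves the upper bound.*

*(iii) For fixed $K$ and $\alpha<p<1$,*

$$\lim_{N\to\infty}\frac1N\log\,\inf\sup P\big(F^*(q)>p\big)=-\frac{\mathrm{kl}(\alpha,p)}K.$$

Part (ii) is uniform in $r$, so it also covers designs in which only a few good solutions are wanted. The exponent in (iii) is attained by the second term of (8) alone, with $\beta$ and $h$ tuned to $p$. The lower bounds hide one better group among identical ones, as in Auer *et al.* (2002). The proofs are in Appendix A.

#### 3.2.3. Ties between best groups

For the mean objective, an exact tie between best arms is harmless. For the sample set quantile, it can change the order of the regret.

**Theorem 4.** *(i) In either model, Algorithm 1 has $R_N=O(N^{-1/2})$ on every instance, with or without ties.*

*(ii) Fix $\sigma_1>\sigma_2>0$. Let $R_N(\tau)$ be the regret on the two normal groups with means $\tau-z\sigma_k$ and variances $\sigma_k^2$, both of which have $\alpha$-quantile $\tau$. There is $\rho>0$ such that every sequence of policies not depending on $\tau$ satisfies*

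$$\limsup_{N\to\infty}\sqrt N\,R_N(\tau)\ge\rho\quad\text{for Lebesgue-almost every }\tau.$$

The oracle switches to the narrow group when too few values have fallen below $\tau$, and to the wide group in the opposite case. Chen *et al.* (2023) study similar switching between arms with equal means under loss aversion. The proof in Appendix A shows that a policy that does not know $\tau$ cannot tell reliably which case has occurred.

## 4. A note on application

The nonparametric version of Algorithm 1 has no tuning parameter. It uses only comparisons between sampled values, and the ranks in (8) can be tabulated in advance. Bound (10) allows atoms, so it covers finite solution spaces sampled with replacement.

For example, take $N=1000$, $K=5$ and $r=50$, with continuous cdfs. Then (10) guarantees $E(F^*(q))\le0.089$, and no oracle can go below $50/1001$. Equal allocation gives $50/201\approx0.249$ when one group lies entirely below the others.

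The guarantees for the normal version require normality. Theorems 3(i) and 4(i) use the known budget and are not claimed for the horizon-free variant.

## 5. Conclusion

Under Assumption 1 and with a unique best group, the optimal regret of consistent policies is $(\Gamma+o(1))\log N/N$, in both the nonparametric and the normal model. One rank-based algorithm attains the nonparametric constant and, for $K,r\le N/2$, the minimax order on the probability scale. The sharp constants in Theorem 3(ii) and in the tied case are not determined here.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R.E. (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, **32**(1), 48–77.

Baudry, D., Gautron, R., Kaufmann, E. and Maillard, O.-A. (2021) Optimal Thompson sampling strategies for support-aware CVaR bandits, in *Proceedings of the 38th International Conference on Machine Learning*.

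Burnetas, A.N. and Katehakis, M.N. (1996) Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, **17**(2), 122–142.

Cappé, O., Garivier, A., Maillard, O.-A., Munos, R. and Stoltz, G. (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, **41**(3), 1516–1541.

Cassel, A., Mannor, S. and Zeevi, A. (2018) A general approach to multi-armed bandits under risk criteria, in *Proceedings of the 31st Conference on Learning Theory*. Extended version: A general framework for bandit problems beyond cumulative objectives, *arXiv:1806.01380*.

Chang, J.Q.L. (2026) Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. *arXiv:2606.09191*.

Chen, Z., Epstein, L.G. and Zhang, G. (2023) A central limit theorem, loss aversion and multi-armed bandits. *Journal of Economic Theory*, **209**.

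Cowan, W., Honda, J. and Katehakis, M.N. (2018) Normal bandits of unknown means and variances. *Journal of Machine Learning Research*, **18**.

Du, C. and Xu, M. (2026) Conformal-style quantile analyses for stochastic bandits. *arXiv:2605.07115*.

Ghosh, J.K. (1971) A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics*, **42**(6), 1957–1961.

Howard, S.R. and Ramdas, A. (2022) Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, **28**(3), 1704–1728.

Lai, T.L. and Robbins, H. (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, **6**(1), 4–22.

Lattimore, T. and Szepesvári, C. (2020) *Bandit Algorithms*. Cambridge University Press.

Lin, Z., Matta, A. and Du, S. (2021) A budget allocation strategy minimizing the sample set quantile for initial experimental design. *IISE Transactions*, **53**(1), 39–57.

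Ménard, P. and Garivier, A. (2017) A minimax and asymptotically optimal algorithm for stochastic bandits, in *Proceedings of the 28th International Conference on Algorithmic Learning Theory*.

Nishihara, R., Lopez-Paz, D. and Bottou, L. (2016) No regret bound for extreme bandits, in *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

Streeter, M.J. and Smith, S.F. (2006) A simple distribution-free approach to the max k-armed bandit problem, in *Principles and Practice of Constraint Programming*, Springer.

Szörényi, B., Busa-Fekete, R., Weng, P. and Hüllermeier, E. (2015) Qualitative multi-armed bandits: A quantile-based approach, in *Proceedings of the 32nd International Conference on Machine Learning*, pp. 1660–1668.

Wald, A. (1947) *Sequential Analysis*. Wiley, New York.

## Appendix A: Proofs

**Lemma 1.** *Under Assumption 1, there is a constant $B$ such that $E(1+Q^2;Q>B)\le Ce^{-cN}$ for large $N$. In particular, (3) holds.*

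*Proof of Lemma 1.* By Markov's inequality, $F^*(-t)$ and $1-F_*(t)$ are at most $Ct^{-\gamma}$ for $t>0$. A union bound over subsets of the $U_s$ gives

$$P(Q>t)\le2^NF^*(-t)^r+2^N(1-F_*(t))^{N-r+1}.$$

Both $r$ and $N-r+1$ are at least $N\min(\alpha,1-\alpha)$. Hence, for a suitable $B$, we have $P(Q>t)\le2(B/(2t))^{cN}$ for all $t\ge B$. Integrating this tail proves the lemma. □

*Proof of Proposition 1.* Write $f=f_b(\tau^*)$. Fix $\eta\in(0,1)$ with $(1+\eta)^3\le1+\varepsilon$ and $(1-\eta)^3\ge1-\varepsilon$.

*Step 1: spacings.* Let

$$H=\max_{0\le d\le N-r}\left\{\big|N(U_{(r+d)}-U_{(r)})-d\big|-\eta d\right\}\ge0.$$

For $d\ge1$, the difference $U_{(r+d)}-U_{(r)}$ has the law of $U_{(d)}$. The binomial Chernoff bounds give

$$P(|NU_{(d)}-d|>x)\le2\exp\left(-\frac{x^2}{2(d+x)}\right)\le2e^{-\eta x/4}\qquad(x\ge\eta d).$$

Therefore $E(H)\le\sum_{d\ge1}\int_{\eta d}^\infty2e^{-\eta x/4}dx\le C$.

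Choose $t_-<\tau^*<t_+$ so that $|f/f_b-1|\le\eta$ on $I=[t_-,t_+]$ and, for all $k\ne b$,

$$(1-\eta)\Delta_k\le F_b(t_-)-F_k(t_+)\le F_b(t_+)-F_k(t_-)\le(1+\eta)\Delta_k.$$

Choose $\kappa>0$ with $\alpha+K\kappa<F_b(t_+)$, and let $m=\lceil\kappa N\rceil$. By Hoeffding's inequality, the event $\mathcal G=\{t_-<Z_{(r)},\ Z_{(r+Km)}\le t_+\}$ fails with probability at most $Ce^{-cN}$. On $\mathcal G$, the mean value theorem gives, simultaneously for $0\le d\le Km$,

$$(1-\eta)^2d-H\le Nf\,(Z_{(r+d)}-Z_{(r)})\le(1+\eta)^2d+2H.\tag{11}$$

*Step 2: rank shifts.* Let $d_+$ count the stages with $A_s\ne b$ and $F_{A_s}(t_-)<U_s\le F_b(t_+)$. Let $d_-$ count the stages with $A_s\ne b$ and $F_{A_s}(t_+)<U_s\le F_b(t_-)$ that are among the first $m$ evaluations of their group. Since $U_s$ is uniform given the past and $A_s$,

$$E(d_+)\le(1+\eta)\sum_{k\ne b}\Delta_kE(n_k),\qquad E(d_-)\ge(1-\eta)\sum_{k\ne b}\Delta_kE\min(n_k,m).\tag{12}$$

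For every $t\in I$,

$$\#\{s:Z_s\le t\}-\#\{s:Y_s\le t\}=\#\{s:F_{A_s}(t)<U_s\le F_b(t)\}\in[d_-,d_+].$$

We always have $d_-\le Km$. On $\mathcal G$, each $t\in[t_-,Z_{(r+d_-)})$ therefore has fewer than $r$ values $Y_s\le t$. Hence $q\ge Z_{(r+d_-)}$ on $\mathcal G$.

Let $\mathcal H=\{n_k\le\kappa N\text{ for all }k\ne b\}$. On $\mathcal G\cap\mathcal H$ we have $d_+\le Km$, and taking $t=Z_{(r+d_+)}$ gives $q\le Z_{(r+d_+)}$.

*Step 3: expectations.* Apply (11) on these events, and use $|q-Z_{(r)}|\le2Q$ and (3) outside them. This gives

$$NfE(q-Z_{(r)})\ge(1-\eta)^2E(d_-)-E(H)-CNe^{-cN},$$

$$NfE(q-Z_{(r)})\le(1+\eta)^2E(d_+)+2E(H)+CN\,P(\mathcal H^c)+CNe^{-cN}.$$

Now (4) and (5) follow from (12). □

*Proof of Proposition 2.* In the nonparametric version, put $\hat p=S_{k,n}(t)/n$ for $n\ge1$. Then

$$\ell_{k,n}(M)>t\iff\hat p<\alpha\ \text{ and }\ n\,\mathrm{kl}(\hat p,\alpha)>\log(Mn(n+1)).\tag{13}$$

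In the normal version, put $\hat d=(\hat\mu-t)/\hat\sigma$ for $n\ge3$. Then

$$\ell_{k,n}(M)>t\iff\hat d>-z\ \text{ and }\ (n-2)J(\hat d)>\log(Mn^2(n+1)).\tag{14}$$

(i) It suffices to bound the probability for each $n$ by $1/(Mn(n+1))$. For (13), this is Chernoff's bound.

For (14), we may take $t=\tau_k=\mu_k+z\sigma_k$. When $\hat d>-z$, the choice $u=\hat\sigma/\sigma_k$ in (6) gives

$$J(\hat d)\le\Psi:=\tfrac12\left\{X^2/n+V/n-1-\log(V/n)\right\}.$$

Here $X=\sqrt n(\hat\mu-\mu_k)/\sigma_k$ is standard normal, and $V=n\hat\sigma^2/\sigma_k^2$ is an independent $\chi^2_{n-1}$ variable. Direct integration gives

$$E\big(e^{(n-2)\Psi}\big)=\sqrt{\frac n2}\cdot\frac{(n/e)^{(n-2)/2}\sqrt{\pi n}}{2^{(n-1)/2}\int_0^\infty v^{(n-3)/2}e^{-v}dv}.$$

By Stirling's lower bound, the denominator is at least $2\sqrt\pi\,(n-1)^{(n-2)/2}e^{-(n-1)/2}$. So the expectation is at most $en/(2\sqrt2)\le n$. Markov's inequality gives the required bound.

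(ii) Take a neighborhood of the true value of $\hat p$, or of $(\hat\mu,\hat\sigma)$, on which two things hold: the first condition in (13) or (14) is satisfied, and the estimated divergence is at least $D_k(t)/(1+\varepsilon/2)$. By Chernoff bounds, the last $n$ at which the estimate lies outside this neighborhood has an exponential tail. Call it $T_0$, with $T_0=0$ if there is no such $n$.

There is a deterministic $n_0\ge3$ such that, for $n\ge n_0$,

$$\frac{(n-2)D_k(t)}{1+\varepsilon/2}-\log(n^2(n+1))>\frac{nD_k(t)}{1+\varepsilon}.$$

By (13) and (14), $T=T_0+n_0$ has the stated property. □

**Lemma 2.** *Assume the setting of Proposition 2. Let $\mathcal E_t$ be the event that some group $g$ has $L_{g,n}\le t$ for all $n\ge0$. On $\mathcal E_t$, every index selected by Algorithm 1 is at most $t$, and $q\le t$. If $F^*(t)\ge p>\beta$, then*

$$P(\mathcal E_t^c)\le1/N+e^{-h(p/\beta-1)}.\tag{15}$$

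*Proof of Lemma 2.* On $\mathcal E_t$, the smallest index is always at most $t$. If $n_k\ge1$, the last selection of group $k$ shows that

$$S_{k,n_k}(t)\ge S_{k,n_k-1}(t)\ge\beta(n_k-1)-h.$$

The outer inequality also holds when $n_k=0$. Summing over $k$, at least $\beta(N-K)-Kh=r$ sampled values are at most $t$. Thus $q\le t$.

For (15), choose $g$ with $F_g(t)\ge p$, and note that $p>\beta>\alpha$. Then

$$\mathcal E_t^c\subseteq\Big\{\sup_n\ell_{g,n}(N)>t\Big\}\cup\Big\{\sup_n\big(\beta n-S_{g,n}(t)\big)>h\Big\}.\tag{16}$$

The first event has probability at most $1/N$ by Proposition 2(i). For the second, let $\theta=p/\beta-1$. Since $1-e^{-\theta}\ge\theta/(1+\theta)$,

$$1-F_g(t)(1-e^{-\theta})\le e^{-p\theta/(1+\theta)}=e^{-\beta\theta}.$$

So $\exp\{\theta(\beta n-S_{g,n}(t))\}$ is a nonnegative supermartingale starting at one. By the maximal inequality, the second event has probability at most $e^{-\theta h}$. □

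*Proof of Theorem 2.* We first prove (i), together with

$$P(n_k>\kappa N)=O(1/N)\quad\text{for every }\kappa>0\text{ and every }k\text{ with }\tau_k>\tau^*.\tag{17}$$

*Algorithm 1.* Fix $t\in(\tau^*,\tau_k)$ and $\varepsilon>0$. We have $\beta\to\alpha<F^*(t)$, and $h$ has order $\sqrt N$. So (15) gives $P(\mathcal E_t^c)\le1/N+e^{-c\sqrt N}$ for large $N$. On $\mathcal E_t$, Lemma 2 and Proposition 2(ii) give

$$n_k\le(1+\varepsilon)\frac{\log N}{D_k(t)}+T+1.$$

This proves (17), and also $E(n_k)\le(1+\varepsilon)\log N/D_k(t)+C$.

The first events in (16) decrease with $N$, and their probabilities tend to zero. The second events have summable probabilities. Thus, almost surely, $\mathcal E_t$ holds for all large $N$. Letting $\varepsilon\downarrow0$ and $t\downarrow\tau^*$ along sequences proves (i).

*Horizon-free variant.* Let $s_0$ be the last stage $s$ with $\sup_n\ell_{b,n}(M_s)>\tau^*$, or zero if there is none. Monotonicity in $M$ and Proposition 2(i) give $P(s_0\ge s)\le1/M_s$. Hence $E(s_0)<\infty$.

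At a stage $s\in(s_0,N]$, group $k$ with $n$ observations can be selected only if $\ell_{k,n}(M_N)\le\ell_{k,n}(M_s)\le\tau^*$. By Proposition 2(ii),

$$n_k\le s_0+(1+\varepsilon)\frac{\log M_N}{D_k}+T+1.$$

Since $\log M_N\sim\log N$, both (i) and (17) follow.

*Upper bound on the regret.* Suppose that $b$ is unique. By Theorem 1, $R_N=E(q-Z_{(r)})+O(e^{-cN})$. Inserting (i) and (17) into (5), and letting $\varepsilon\downarrow0$, gives $\limsup NR_N/\log N\le\Gamma$. In particular, both algorithms are consistent. Part (ii) will therefore follow from (iii).

*Lower bound.* We use the change of measure of Lai and Robbins (1985). Fix $k\ne b$ and $\varepsilon\in(0,1/2)$. The model contains a cdf $F'$ with $F'(\tau^*)>\alpha$ whose Kullback–Leibler divergence satisfies

$$D':=\mathrm{KL}(F_k,F')\le(1+\varepsilon)D_k.$$

It is constructed as follows.

- In the nonparametric model, take $\alpha'$ slightly above $\alpha$. Multiply $f_k$ by $\alpha'/F_k(\tau^*)$ to the left of $\tau^*$, and by $(1-\alpha')/(1-F_k(\tau^*))$ to the right. The divergence is $\mathrm{kl}(F_k(\tau^*),\alpha')$. Smoothing the multiplier on a short interval and renormalizing restores Assumption 1, with an arbitrarily small change in the divergence and in $F'(\tau^*)$.
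- In the normal model, let $u$ minimize (6) at $d=(\mu_k-\tau^*)/\sigma_k$. The parameters $\sigma'=\sigma_k/u$ and $\mu'=\tau^*-z\sigma'$ give quantile $\tau^*$ and divergence $D_k$. Decrease $\mu'$ slightly.

Let $P'$ refer to the instance with $F_k$ replaced by $F'$. There, $k$ is the unique best group. Consistency and (4) give $E'\min(n_i,\kappa'N)=O(N^{\varepsilon/2})$ for all $i\ne k$ and some $\kappa'>0$. If $n_k\le N/2$, some other group has $n_i\ge N/(2K)$. Markov's inequality therefore gives

$$P'(n_k\le N/2)=O(N^{\varepsilon/2-1}).$$

Let $m=\lfloor(1-2\varepsilon)\log N/D'\rfloor$ and $\Lambda_n=\sum_{i\le n}\log\frac{dF_k}{dF'}(y_{k,i})$. The likelihood ratio of the observed history is $e^{\Lambda_{n_k}}$. Hence

$$P(n_k\le m)\le N^{1-\varepsilon}P'(n_k\le m)+P\Big(\max_{n\le m}\Lambda_n>(1-\varepsilon)\log N\Big).$$

The first term tends to zero by the preceding bound. The second tends to zero because $\max_{n\le m}\Lambda_n/m\to D'$ almost surely, by the strong law.

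Letting $\varepsilon\downarrow0$, we obtain $\liminf E\min(n_k,\kappa N)/\log N\ge1/D_k$ for every $\kappa>0$. Together with (4) and $R_N\ge E(q-Z_{(r)})$, this proves (iii). □

The remaining lower bounds use two standard facts. The laws $P,P'$ of the history under two instances satisfy $\mathrm{KL}(P,P')=\sum_kE(n_k)\mathrm{KL}(F_k,F_k')$ (Lattimore and Szepesvári, 2020, Lemma 15.1). For any two laws, data processing and the bound $\mathrm{kl}(x,p)\ge x\log(1/p)-\log2$ give

$$P'(\mathcal A)\ge\exp\left\{-\frac{\mathrm{KL}(P,P')+\log2}{P(\mathcal A)}\right\}.\tag{18}$$

*Proof of Theorem 3.* (i) For $\beta<p<1$, let $t=\min\{x:F^*(x)\ge p\}$. If $F^*(q-)>p$, then $q>t$, so $\mathcal E_t$ fails. Integrating (15) over $p$ gives

$$E(F^*(q-))\le\beta+\beta/h+1/N.$$

This inequality is trivial when $\beta\ge1$. Since $(r+Kh)(1+1/h)=(\sqrt r+\sqrt K)^2$, it is (10).

(ii) We have $r/(N-K)-r/(N+1)\le(K+1)/(N-K)$. So (10) bounds the loss by $(4\sqrt{Kr}+4K+3)/N$, which gives the upper bound.

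For the lower bound, put

$$w=\frac{3r}{2N}\le\frac34,\qquad\delta=\frac{\sqrt{Kr}+K}{8N}\le\frac18,\qquad\varepsilon=\frac\delta w,\qquad\lambda=1+\varepsilon,\qquad\lambda'=\lambda-\frac\varepsilon{64}.$$

Note that $r\varepsilon=(\sqrt{Kr}+K)/12>1/4$. Let $G$ be the piecewise linear cdf through $(0,0)$, $(w,w+\delta)$ and $(1,1)$. Then $G(t)\ge t$ on $[0,1]$, and $G(t)=\lambda t$ on $[0,w]$.

Draw a label $g$ uniformly and hide it from the policy. Under $P$, all groups are uniform on $[0,1]$. Under $P'$, group $g$ has cdf $G$ instead, so that $F^*=G$. The divergence from the uniform law to $G$ is

$$\mathrm{kl}(w,w+\delta)\le\frac{8\delta^2}{w+\delta}\le\frac{2K}N.$$

For the last inequality, bound the fraction by $8\delta^2/w$ when $K\le r$, and by $8\delta$ otherwise. The joint laws of the label and the history thus satisfy $\mathrm{KL}(P,P')\le2$.

Set $\tilde U_s=G(Y_s)$ if $A_s=g$, and $\tilde U_s=Y_s$ otherwise. Let $X=G(q)-\tilde U_{(r)}$, which is nonnegative. Under $P'$ the $\tilde U_s$ are independent uniform variables. So $E'(X)$ is the loss averaged over $g$. By (18), it suffices to bound $P(X\ge\delta/384)$ below by an absolute constant.

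Under $P$, the $Y_s$ are independent uniform variables, and $g$ is independent of the history. Markov's inequality gives $P(q>w)\le2/3$. Applied to the number of values below $w/6$, it gives $P(q<w/6)\le1/4$. Hence $q\in[w/6,w]$ with probability at least $1/12$.

Condition on such a value of $q$. Let $m_1$ and $m_2$ count the sampled values in $(\lambda'q/\lambda,q]$ and $(q,\lambda'q]$, respectively. Then $m_1-1$ and $m_2$ are independent binomial variables. The first has mean at most $r\varepsilon/64$. The second has mean

$$\nu\ge\frac N2\cdot\frac\varepsilon2\cdot\frac w6=\frac{r\varepsilon}{16}\ge\frac1{64}.$$

Markov's inequality gives $m_1-1\le r\varepsilon/32$ with probability at least $1/2$. The Paley–Zygmund inequality gives $m_2>\nu/2$ with probability at least $\nu/(4+4\nu)\ge1/260$. When both events occur, $m_2\ge m_1$.

At most one group holds more than half of these $m_1+m_2$ values. With conditional probability at least $1/2$, group $g$ therefore holds at most half. In that case the number of $\tilde U_s\le\lambda'q$ is at least

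$$(r-m_1)+(m_1+m_2)/2\ge r,$$

so $X\ge(\lambda-\lambda')q\ge\delta/384$. Altogether $P(X\ge\delta/384)\ge1/12480$, as required.

(iii) For large $N$, we have $a=r/(N-K)<p$. Use the index $y_{k,n}^{(\lceil\beta n-h\rceil)}$ alone, with

$$\theta=\log\frac{p(1-a)}{a(1-p)},\qquad\beta=\frac1\theta\log\frac{1-a}{1-p},\qquad h=\frac{(\beta-a)(N-K)}K.$$

These parameters satisfy

$$\beta(N-K)-Kh=r,\qquad1-p+pe^{-\theta}=e^{-\beta\theta},\qquad\theta h=\frac{N-K}K\,\mathrm{kl}(a,p).$$

The proof of Lemma 2, applied at a point $t$ with $F^*(t)=p$, gives $P(F^*(q)>p)\le e^{-\theta h}$. Since $a\to\alpha$, this is the upper bound.

Conversely, fix $w\in(0,\alpha)$. When all groups are uniform, $P(q>w)$ does not depend on the policy and tends to one. Some group has $E(n_k)\le N/K$. Replace its cdf by the piecewise linear one through $(0,0)$, $(w,p)$ and $(1,1)$. In the new instance, $q>w$ implies $F^*(q)>p$. By (18), this event has probability at least $\exp\{-(1+o(1))N\,\mathrm{kl}(w,p)/K\}$. Let $w\uparrow\alpha$. □

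*Proof of Theorem 4.* (i) All the densities are bounded below on $[-B,B]$. On $\{Q\le B\}$, it follows that $q-q_-\le C(F^*(q)-U_{(r)})$. Since $V_N\ge E(q_-)$, Lemma 1, (2) and (10) give

$$R_N\le C\left(E(F^*(q))-\frac r{N+1}\right)+Ce^{-cN}=O(N^{-1/2}).$$

(ii) Let $\varphi_k=\Phi'(z)/\sigma_k$ be the density of group $k$ at $\tau$, so that $\varphi_1<\varphi_2$. Put

$$\bar f=\frac{n_1\varphi_1+n_2\varphi_2}N,\qquad W_s=\frac1{\sqrt N}\sum_{i\le s}\big(\alpha-1\{U_i\le\alpha\}\big).$$

*Step 1: a Bahadur representation.* We adapt the argument of Ghosh (1971) to show that, uniformly over policies and $\tau$,

$$E\big|\sqrt N(q-\tau)-W_N/\bar f\big|\to0.\tag{19}$$

By translation, take $\tau=0$. Let $S(t)=\#\{s:Y_s\le t\}$. For fixed $x$, the difference $S(x/\sqrt N)-S(0)$ has compensator

$$\sum_s\big(F_{A_s}(x/\sqrt N)-\alpha\big)=\sqrt N\,x\bar f+O(1).$$

Its martingale part has variance $O(\sqrt N)$. Hence, uniformly over policies,

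$$\frac{S(x/\sqrt N)-r}{\sqrt N}=x\bar f-W_N+o_P(1).$$

The left side is nonnegative exactly when $\sqrt Nq\le x$. Also $\bar f\ge\varphi_1$ and $E(W_N^2)\le1$. Applying the last display on a sufficiently wide and fine finite grid of $x$ gives $\sqrt Nq-W_N/\bar f\to0$ in probability, uniformly over policies.

Moreover, $|q|\le Q=\sigma_1|\Phi^{-1}(U_{(r)})-z|$. On $\{Q\le B\}$ we have $Q\le C|U_{(r)}-\alpha|$. Together with Lemma 1, this gives $E(NQ^2)\le C$. Uniform integrability now proves (19).

We also obtain a constant $C_0$ with $\sqrt NE|q-\tau|\le C_0$ for all policies and large $N$. In particular, $0\le\sqrt NR_N(\tau)\le2C_0$.

*Step 2: a nearby location at which the policy errs.* Fix $\tau$ and $\varepsilon\in(0,1)$, and let $m=N-\lceil\varepsilon N\rceil$. Let $\nu_k$ be the number of stages after $m$ that are given to group $k$. At location $\tau$, Markov's inequality shows that one of the two events

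$$\mathcal A_k=\{\sqrt N|q-\tau|\le2C_0,\ \nu_k\ge\varepsilon N/2\}$$

has probability at least $1/4$.

Suppose first that it is $\mathcal A_1$. Put $L=2C_0+3/\varphi_1$ and $\tau'=\tau-L/\sqrt N$. The divergence between the histories at $\tau$ and $\tau'$ is at most $L^2/(2\sigma_2^2)$. By (18), $\mathcal A_1$ has probability at least $p_0>0$ at $\tau'$. Here $p_0$ does not depend on $\varepsilon$, $N$, $\tau$ or the policy.

From now on, work at $\tau'$ and define $U_s$ and $W_s$ for that instance. On $\mathcal A_1$ we have $\sqrt N(q-\tau')\ge3/\varphi_1$. By (19), $P(\mathcal A_1,\ W_N<2)=o(1)$. Since $E(W_N-W_m)^2\le\varepsilon$ for large $N$, Chebyshev's inequality gives

$$P(\mathcal A_1,\ W_N\ge2,\ W_m\ge1)\ge p_0-\varepsilon-o(1).\tag{20}$$

*Step 3: an oracle that does better.* Consider the oracle that follows the policy, except that it uses group 2 at all stages after $m$ when $W_m\ge1$. Generate both runs as $Y_s=F_{A_s}^{-1}(U_s)$, with the same uniform variables and the same internal randomization. They then share the process $W$.

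The oracle's average density is

$$\bar f'=\bar f+1\{W_m\ge1\}\,\nu_1(\varphi_2-\varphi_1)/N.$$

Thus $X=1/\bar f-1/\bar f'$ vanishes unless $W_m\ge1$. There are constants $c_1,c_2>0$, independent of $\varepsilon$, such that for large $N$ we have $0\le X\le c_2\varepsilon$ everywhere and $X\ge c_1\varepsilon$ on the event in (20).

On $\{W_m\ge1\}$ we have $W_N\ge1-|W_N-W_m|\ge-(W_N-W_m)^2$. Applying (19) to both runs gives

$$\sqrt NR_N(\tau')\ge E(W_NX)-o(1)\ge2c_1\varepsilon(p_0-\varepsilon)-c_2\varepsilon^2-o(1).$$

If instead $\mathcal A_2$ has probability at least $1/4$, take $\tau'=\tau+L/\sqrt N$, and let the oracle switch to group 1 when $W_m\le-1$. The same argument applies to $-W$ and $-X$ and gives the same bound.

*Step 4: integration.* Fix a sufficiently small $\varepsilon$. Then there is $\rho>0$ such that, for all large $N$ and all $\tau$,

$$\sqrt NR_N(\tau-L/\sqrt N)+\sqrt NR_N(\tau+L/\sqrt N)\ge2\rho.$$

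Since $\sqrt NR_N$ is bounded, integration over any bounded interval $I$ gives $\liminf_N\int_I\sqrt NR_N(\tau)\,d\tau\ge\rho|I|$. The reverse Fatou lemma then gives

$$\int_I\limsup_{N\to\infty}\sqrt NR_N(\tau)\,d\tau\ge\rho|I|.$$

As $I$ is arbitrary, the Lebesgue differentiation theorem completes the proof. □
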